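# A cubic sample threshold for attention-based PCA at fixed prompt length

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-one softmax attention layer trained on the population reconstruction risk of long Gaussian prompts aligns with the leading principal component. We determine how many prompts it needs when it minimizes the empirical risk instead. The prompt length $L$ is fixed, the dimension $d$ tends to infinity, and the number of prompts satisfies $d\ln^4 d\ll N\le e^{o(d)}$.

For the covariance $I_d+\theta vv^\top$ with fixed $\theta>0$, ordinary PCA is consistent throughout this range. In contrast, for every $L\ge2$, the empirical risk minimizer is asymptotically orthogonal to $v$ when $N=o(d^3)$. For $L=2$ and all sufficiently large $L$, we find the exact threshold $N=\alpha_Ld^3/\theta^2$ and the limiting overlap, through the ground state of a spherical spin glass. As $L$ grows, $\alpha_L=L^{-\gamma+o(1)}$ with an explicit $\gamma\approx1.78$.

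The same results hold when each prompt has its own spiked Wishart covariance.

## 1 Introduction

Attention (Vaswani et al., 2017) is a basic component of current sequence models, and much of its theory isolates one layer and one statistical task. Most of these tasks are supervised. Maulen-Soto and Boyer (2026) studied an unsupervised one, in which a rank-one softmax layer reconstructs Gaussian tokens. For a fixed covariance and long enough prompts, they proved that gradient flow on the population risk generically ends near the leading eigendirection. They obtained an analogous result for spiked Wishart covariances, and suggested that the analysis would carry over to the empirical risk.

For a fixed head in fixed dimension, the effect of a finite prompt is now well understood. Boursier and Boyer (2026) and Bohbot et al. (2026) gave concentration bounds, and Yang (2026) found the sharp Gaussian exponents. These results do not address learning the head from finitely many prompts. High-dimensional empirical risk minimization for attention has been analyzed on supervised tasks (Cui et al., 2024; Boncoraglio et al., 2025), and Seddik (2026) derived spectral transitions for attention-pooled sequences. For PCA itself, the benchmark is the BBP transition: a spike of strength $\theta$ is partly recovered once the number of tokens exceeds $d/\theta^2$ (Baik et al., 2005; Paul, 2007).

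In this paper, we find the corresponding transition for attention-based PCA. It occurs at order $d^3$. To our knowledge, no lower bound on the number of training prompts was known for this model beyond the linear one that applies to all estimators.

**Contributions.** We use the layer of Maulen-Soto and Boyer, with $L$ fixed and $d\to\infty$, under the growth conditions (A) below.

- **A cubic lower bound.** For every $L\ge2$, minimizers of the empirical risk have vanishing overlap with the principal component when $N=o(d\,d_{\rm eff}^2)$, where $d_{\rm eff}$ is the effective rank of the covariance. In the spiked model with a fixed spike, this reads $N=o(d^3)$.
- **No critical point at the PCA solution.** In the same regime, critical points whose score variance is bounded above and below stay at a fixed angle from the principal direction.
- **The exact transition.** For $L=2$ and all large $L$, we compute the threshold and the limiting overlap in the spiked model. We also find the exact exponent with which the threshold constant decays in $L$.
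- **Prompt-dependent covariances.** All of this holds, with the same threshold, in the Wishart model.

We compare the empirical risk with a spherical spin glass by Lindeberg's method, as Chatterjee (2005) and Carmona and Hu (2006) did for the Sherrington–Kirkpatrick model. We then apply the ground-state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017) on slices of fixed overlap, following the treatment of tensor PCA by Jagannath et al. (2020). Related planted landscapes appear in Ros et al. (2019) and Belius and Fröber (2023).

**Organization.** Section 2 presents the model and the lower bounds. Section 3 gives the exact transition, and Section 4 treats Wishart covariances. Appendix A proves the propositions from the lemmas of Appendix B.

## 2 Empirical training of a softmax attention layer

### 2.1 Model and risk functions

**Setting.** Let $X_1,\dots,X_N\in\mathbb R^{L\times d}$ be independent prompts whose rows are i.i.d. $\mathcal N(0,\Sigma)$. Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the eigenvalues of $\Sigma$ and $u_1$ a leading unit eigenvector. Put $\tau=\operatorname{tr}\Sigma$ and $d_{\rm eff}=\tau/\sigma_1$. For $z\in\mathbb R^L$, define the attention matrix
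$$P(z)_{jk}=\frac{e^{z_jz_k}}{\sum_{l}e^{z_jz_l}}.$$
The layer with parameter $\mu\in\mathbb R^d$ and inverse temperature $\lambda>0$ maps $X$ to $P(\sqrt\lambda X\mu)X$. Its empirical risk is
$$\widehat{\mathcal R}(\mu)=\frac1{NL}\sum_{i=1}^N\big\|X_i-P(\sqrt\lambda X_i\mu)X_i\big\|_F^2. \tag{1}$$
The expectation $\mathcal R$ of (1) is the risk $\mathcal R_{{\rm soft},L}$ of Maulen-Soto and Boyer. We measure recovery by
$$\operatorname{ov}(\mu)=\frac{\sigma_1\langle\mu,u_1\rangle^2}{\mu^\top\Sigma\mu}\in[0,1],$$
the squared correlation between the learned score of a token and its first principal component. It is at least the squared cosine between $\mu$ and $u_1$.

Throughout, $L\ge2$ is fixed, while $N,\Sigma,\lambda$ may depend on $d$. We assume
$$d\to\infty,\qquad d\ln^4d=o(N),\qquad \ln N=o(d_{\rm eff}). \tag{A}$$
We write w.h.p. for "with probability tending to one".

**Whitened coordinates.** Write $X_i=G_i\Sigma^{1/2}$ with $G_i$ standard Gaussian, and $w=\sqrt\lambda\,\Sigma^{1/2}\mu=r\omega$ with $r\ge0$ and $\|\omega\|=1$. Then $\operatorname{ov}(\mu)=\langle\omega,u_1\rangle^2$. We view the risks as functions of $w$, which preserves minimizers and critical points. Set
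$$Q(z)=\tfrac1L(I_L-P(z))^\top(I_L-P(z)),\qquad h(z)=\operatorname{tr}Q(z)\in[0,2].$$
Then
$$\widehat{\mathcal R}(w)=\frac1N\sum_i\big\langle Q(G_iw),\,G_i\Sigma G_i^\top\big\rangle. \tag{2}$$
For $Z\sim\mathcal N(0,I_L)$, define the bounded continuous functions
$$B(r)=\mathbb E\,h(rZ),\qquad \kappa(r)=B(r)-\mathbb E\,Z^\top Q(rZ)Z.$$
Given $G\omega=Z$, the mean of $G\Sigma G^\top$ is $qZZ^\top+(\tau-q)I_L$, where $q=\omega^\top\Sigma\omega$. Hence
$$\mathcal R(r\omega)=\tau B(r)-\kappa(r)\,\omega^\top\Sigma\omega. \tag{3}$$

This identity explains the results. The large term $\tau B(r)$ does not depend on the direction, but its empirical version does. Over the sphere, that version fluctuates by about $\tau\sqrt{d/N}$, while the PCA term is only of order $\sigma_1$. With too few prompts, the layer selects a direction in which tokens happen, by chance, to reconstruct themselves unusually well. This resembles the spurious structure found by projection pursuit (Bickel et al., 2018).

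### 2.2 Lower bounds for every prompt length

**Proposition 1 (Minimizers miss the principal component).** *For each $L\ge2$ there is a constant $C_L$ such that the following holds under (A). The risk $\widehat{\mathcal R}$ attains its infimum w.h.p. If $\varepsilon\ge0$ is fixed and an estimator $\hat\mu$ satisfies $\widehat{\mathcal R}(\hat\mu)\le\inf\widehat{\mathcal R}+\varepsilon\tau\sqrt{d/N}$ w.h.p., then*
$$\operatorname{ov}(\hat\mu)\le C_L\left(\varepsilon+\frac{\sigma_1-\sigma_d}{\tau}\sqrt{\frac Nd}\right)+o_{\mathbb P}(1).$$
*In particular, the overlap of any minimizer tends to zero in probability when $N=o(d\,d_{\rm eff}^2)$.*

For comparison, if $\sigma_2/\sigma_1$ is bounded away from one, ordinary PCA is consistent as soon as $NL\gg d_{\rm eff}$ (Koltchinskii and Lounici, 2017).

Maulen-Soto and Boyer pass from infinite to finite prompts by showing that critical points persist. One might hope that a good local minimum likewise survives in the empirical risk, even when the global minimum is poor. The next result rules this out near the principal direction.

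**Proposition 2 (No aligned critical point).** *Fix $L\ge2$ and $0<r_0<r_1$. There is $\delta>0$ such that, under (A) and $N\le\delta d\,d_{\rm eff}^2$, w.h.p. every critical point $\mu$ of $\widehat{\mathcal R}$ with $r_0^2\le\lambda\mu^\top\Sigma\mu\le r_1^2$ satisfies*
$$\operatorname{ov}(\mu)\le1-\delta.$$
*For each fixed $\eta>0$, the same holds, with $\delta=\delta(L,\eta)$, for all critical points with $\widehat{\mathcal R}(\mu)\le(1-\eta)\widehat{\mathcal R}(0)$.*

The second assertion applies to the limit points of any empirical gradient flow that lowers the risk by a fixed fraction from its value at the origin. This includes the flow started at the population minimizer.

## 3 The exact recovery threshold

### 3.1 The norm selected by training

By (3), the norm of a minimizer is governed by $B$ when $d_{\rm eff}$ is large. Let $\beta_*\approx0.635$ be the unique solution in $(0,1/\sqrt2)$ of
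$$\beta(1-\beta)^2=(1-2\beta^2)^{3/2}.$$

**Proposition 3 (Optimal norm).** *There is $L_0$ such that, for $L=2$ and for every $L\ge L_0$, the function $B$ has a unique minimizer $r_L$ on $[0,\infty)$, and $\kappa_L:=\kappa(r_L)>0$. One has $r_2^2=2$. As $L\to\infty$, $r_L^2\to\beta_*$ and $\kappa_L\to\beta_*(2-\beta_*)$.*

For these $L$ and large $d_{\rm eff}$, (3) and Lemma 3 show that the population minimizer is a leading eigenvector. The failure in Proposition 1 is therefore due entirely to sampling.

### 3.2 Limiting overlap

Let $Z,Z'$ be jointly Gaussian standard vectors in $\mathbb R^L$ with $\mathbb EZZ'^\top=qI_L$. For $r>0$, put
$$\xi_r(q)=\operatorname{Cov}\big(h(rZ),h(rZ')\big).$$
Let $\mathcal K$ be the set of continuous, positive, nonincreasing, concave functions $\psi$ on $[0,1]$ with $\psi(0)=1$. For $t\in[0,1]$, define
$$\mathcal E_r(t)=\inf_{\psi\in\mathcal K}\left[\left(\int_0^1\xi_r''\,\psi\right)\left(\int_0^1\frac1\psi-t\right)\right]^{1/2},\qquad \Lambda_r=-\mathcal E_r'(0+). \tag{4}$$
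By Lemma 5, $\mathcal E_r(t)$ is the largest normalized reduction in risk that sampling noise offers at overlap $t$. By Lemma 4, it is strictly concave and $0<\Lambda_r<\infty$.

**Proposition 4 (Phase transition).** *Let $L=2$ or $L\ge L_0$, assume (A), and let $\hat\mu$ minimize $\widehat{\mathcal R}$.*

1. *If $N(\sigma_1-\sigma_2)^2/(d\tau^2)\to\infty$, then $\operatorname{ov}(\hat\mu)\to1$ in probability.*
2. *Let $\Sigma$ be proportional to $I_d+\theta vv^\top$, where $\|v\|=1$ and $\theta>0$ may depend on $d$. If $\theta^2N/d^3\to\alpha\in[0,\infty)$, then in probability*
$$\operatorname{ov}(\hat\mu)\longrightarrow t_L(\alpha):=\operatorname*{argmax}_{t\in[0,1]}\big\{\mathcal E_{r_L}(t)+\kappa_L\sqrt\alpha\,t\big\}.$$
*The function $t_L$ is continuous and takes values in $[0,1)$. Moreover,*
$$t_L(\alpha)>0\iff\alpha>\alpha_L:=(\Lambda_{r_L}/\kappa_L)^2.$$

For these prompt lengths, the order $d\,d_{\rm eff}^2$ in Proposition 1 is thus optimal whenever $\sigma_2/\sigma_1$ is bounded away from one. In the spiked model with fixed $\theta$, the squared cosine between $\hat\mu$ and $v$ converges to $t_L/(1+\theta(1-t_L))$.

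### 3.3 Dependence on the prompt length

**Proposition 5 (Decay of the threshold constant).** *As $L\to\infty$,*
$$\alpha_L=L^{-\gamma+o(1)},\qquad \gamma=\frac{\sqrt{1+8/\beta_*^2}-1}{2}\approx1.78.$$

Letting $d\to\infty$ first and then $L\to\infty$, the threshold in total tokens is therefore $L^{1-\gamma+o(1)}d^3/\theta^2$, against $d/\theta^2$ for PCA. The exponent comes from rare prompts in which one extreme key attracts many queries. The same mechanism and the same algebraic expression, capped at one, appear in Yang's (2026, Theorem 3) rate for the pooled output of a fixed head.

## 4 Prompt-dependent covariance models

In the in-context model of Maulen-Soto and Boyer, each prompt has its own covariance, drawn independently from the Wishart law $\mathcal W_d(V,n)$. Its tokens are conditionally i.i.d. centered Gaussians. Their spiked model takes $V$ proportional to $I_d+\theta vv^\top$.

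**Proposition 6 (Wishart prompts).** *Let $V$ be positive definite and $n\ge d$. Propositions 1, 2 and 4 hold for Wishart prompts with $\Sigma=nV$, and with the same $t_L$ and $\alpha_L$.*

**Remark (Scope).** The results concern the unregularized risk (1). They do not cover early stopping or prompt lengths that grow with $d$. Proposition 2 excludes consistency of critical points, but does not exclude partial overlap. For $3\le L<L_0$, we prove the lower bounds only.

# Appendix

Constants $C,c>0$ do not depend on $d$, $N$ or $\Sigma$. They may depend on $L$, except in Sections A.3, A.5 and B.4. We use the notation
$$s=\frac1\tau\sqrt{\frac Nd},\qquad H(w)=-\frac1{\sqrt{Nd}}\sum_{i=1}^N\big(h(G_iw)-B(\|w\|)\big).$$
Appendix B does not rely on Appendix A.

## A Proofs

### A.1 Proof of Proposition 1

Existence follows from Lemma 3. Let $\hat w=\hat r\hat\omega$ correspond to $\hat\mu$, and put $\hat t=\operatorname{ov}(\hat\mu)$. Since $d/N\to0$, the same lemma places $\hat r$ w.h.p. in a compact interval $J\subset(0,\infty)$ depending only on $L$. By (3) and Lemma 2, uniformly in $r\in J$ and $\omega$,
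$$s\widehat{\mathcal R}(r\omega)=s\tau B(r)-s\kappa(r)\,\omega^\top\Sigma\omega-H(r\omega)+o_{\mathbb P}(1).$$
We compare $\hat w$ with points of the same norm, so that the first term cancels. Lemma 5 gives $H(\hat w)\le\mathcal E_{\hat r}(\hat t)+o_{\mathbb P}(1)$. Hence, uniformly over unit vectors $\omega$,
$$\mathcal E_{\hat r}(\hat t)+s\kappa(\hat r)\,\hat\omega^\top\Sigma\hat\omega\ \ge\ H(\hat r\omega)+s\kappa(\hat r)\,\omega^\top\Sigma\omega-\varepsilon-o_{\mathbb P}(1). \tag{5}$$
Let $\omega$ maximize $H(\hat r\,\cdot)$ among unit vectors orthogonal to $u_1$. Lemmas 4 and 5 give
$$\Lambda_{\hat r}\hat t\le\mathcal E_{\hat r}(0)-\mathcal E_{\hat r}(\hat t)\le\varepsilon+s|\kappa(\hat r)|(\sigma_1-\sigma_d)+o_{\mathbb P}(1).$$
The result follows because $\kappa$ is bounded and $\inf_{r\in J}\Lambda_r>0$. ∎

### A.2 Proof of Proposition 2

Write $\Pi_\omega=I_d-\omega\omega^\top$. For fixed $r>0$,
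$$\Pi_{u_1}\nabla H(ru_1)=-\frac1{\sqrt{Nd}}\sum_i\Pi_{u_1}G_i^\top\nabla h(rG_iu_1).$$
Given the vectors $G_iu_1$, this is a centered isotropic Gaussian vector in $u_1^\perp$, with variance $(Nd)^{-1}\sum_i\|\nabla h(rG_iu_1)\|^2$ per coordinate. Its squared norm therefore converges in probability to $\mathbb E\|\nabla h(rZ)\|^2$. By Lemma 4, this limit is at least $4c_0^2$ on $[r_0,r_1]$, for some $c_0>0$.

Take a finite $\sqrt\delta$-net of $[r_0,r_1]$. W.h.p., $\|\Pi_{u_1}\nabla H(r'u_1)\|\ge c_0$ at all its points $r'$. Consider $r\in[r_0,r_1]$ and $\omega$ with $\langle\omega,u_1\rangle^2>1-\delta$. Since the risk is even, we may assume $\|\omega-u_1\|\le\sqrt{2\delta}$. Then $r\omega$ is within $C\sqrt\delta$ of some $r'u_1$, and $\|\Pi_\omega-\Pi_{u_1}\|\le C\sqrt\delta$. Lemma 2(b) gives, simultaneously for all such points,
$$\|\Pi_\omega\nabla H(r\omega)\|\ge c_0-C\delta^{1/6}.$$
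By (3), $s\|\Pi_\omega\nabla\mathcal R(r\omega)\|\le2s|\kappa(r)|\sigma_1/r\le C\sqrt\delta$. Lemma 2(a) now yields
$$s\|\Pi_\omega\nabla\widehat{\mathcal R}(r\omega)\|\ge c_0-C\delta^{1/6}-o_{\mathbb P}(1).$$
The constants do not depend on $\delta$, so the right side is positive w.h.p. for small $\delta$.

The second assertion follows from the first and Lemma 3, since $\widehat{\mathcal R}(0)/\tau\to B(0)>0$ in probability. ∎

### A.3 Proof of Proposition 3

Put $\beta=r^2$. Let $p$ be the first row of $P(rZ)$, and let $m=\sum_kp_kZ_k$. By exchangeability,
$$B=1-2\mathbb Ep_1+\mathbb E\|p\|^2,\qquad \kappa=B-\mathbb E(Z_1-m)^2.$$

**Case $L=2$.** Let $Y=Z_1-Z_2$ and $\varsigma(x)=1/(1+e^{-x})$. Then
$$p_2=\varsigma(-\beta Z_1Y),\qquad B=2\mathbb Ep_2^2,\qquad \kappa=\mathbb E[p_2^2(2-Y^2)].$$
The pair $(Z_1,Y)$ has density $(2\pi)^{-1}e^{-z^2-y^2/2+zy}$. Given $|Z_1|$ and $|Y|$, the product $Z_1Y$ is therefore positive with probability $\varsigma(2x)$, where $x=|Z_1Y|$. It follows that
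$$\mathbb E\big[p_2^2\,\big|\,|Z_1|,|Y|\big]=\big(\varsigma(\beta x)-\varsigma(2x)\big)^2+\frac1{4\cosh^2x}.$$
Thus $\beta=2$ is the unique minimizer. Symmetrizing in $y$ gives
$$\kappa_2=\frac1{8\pi}\iint\frac{2-y^2}{\cosh(zy)}\,e^{-z^2-y^2/2}\,dy\,dz.$$
Both $2-y^2$ and $1/\cosh(zy)$ are nonincreasing in $|y|$, and both have positive mean under the standard Gaussian law in $y$. Chebyshev's association inequality gives $\kappa_2>0$.

**Large $L$: the limiting function.** Set
$$b_L(\beta)=L(B-1)=L(L-1)\mathbb Ep_2^2+L\mathbb Ep_1^2-2L\mathbb Ep_1,$$
so that $b_L(0)=-1$. Fix $\beta_1<1/\sqrt2$. We use the notation of Lemma 6. That lemma and Hölder's inequality give two bounds, uniformly in $L$:

- $Lp_2$ has a bounded moment of some order above 2 for $\beta\le\beta_1$;
- $Lp_1$ has a bounded moment of some order above 1 for $\beta\le0.9$.

Let $m_2=\sum_kp_kZ_k^2$. By Jensen's inequality, $\mathbb Em_2^j\le\mathbb EZ_1^{2j}+\mathbb E[Lp_2Z_2^{2j}]$. All moments of $m_2$ are therefore bounded for $\beta\le\beta_1$. From $\partial_\beta p_k=Z_1p_k(Z_k-m)$, we get
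$$|\partial_\beta^j(p_k^a)|\le Cp_k^a(1+Z_1^2)(1+Z_k^2+m_2),\qquad j\le2,\ a\in\{1,2\}.$$
Hence the integrands defining $b_L,b_L',b_L''$ are uniformly integrable on $[0,\beta_1]$.

By the law of large numbers, almost surely $L^{-1}\sum_ke^{yZ_k}\to e^{y^2/2}$ locally uniformly in $y$, together with its derivatives. So $Lp_k\to W_{1k}$ and $Lp_1^2\to0$ in $C^2([0,\beta_1])$, almost surely. We conclude that $b_L$ converges in $C^2([0,\beta_1])$ to
$$b(\beta)=\mathbb EW_{12}^2-2\mathbb EW_{11}=\frac1{\sqrt{1-2\beta^2}}-\frac2{1-\beta}.$$

Write $b'=2(1-\beta)^{-2}(e^{f}-1)$, where $f=\ln[\beta(1-\beta)^2(1-2\beta^2)^{-3/2}]$. Then
$$f'=\frac1\beta+\frac{6\beta}{1-2\beta^2}-\frac2{1-\beta}.$$
For $\beta\le1/2$, this is at least $2\sqrt6-4>0$. For $1/2\le\beta<1/\sqrt2$, it is at least $\sqrt2+6-7>0$. So $f$ increases from $-\infty$ to $\infty$, and $b'$ has the single zero $\beta_*$, with $b''(\beta_*)>0$. Also $f(0.6)<0$, so $\beta_*>0.6$.

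If $\beta_1>\beta_*$ and $L$ is large, $b_L$ therefore has a unique minimizer on $[0,\beta_1]$. This minimizer tends to $\beta_*$, and the minimum is at most $-1$.

**Large $L$: excluding $\beta>\beta_1$.** The derivative of $\|p\|^2$ in $\beta$ is twice the covariance of $p_k$ and $Z_1Z_k$ when $k$ has law $p$. These two sequences are similarly ordered, so $\|p\|^2$ is nondecreasing in $\beta$. On $[\beta_1,0.9]$, this gives
$$b_L\ge(1-2\beta_1^2)^{-1/2}-C-o(1),$$
where $C$ does not depend on $\beta_1$. Choose $\beta_1$ close enough to $1/\sqrt2$ that this is positive for large $L$.

Now let $\beta\ge0.9$. A positive coordinate that is the $j$-th largest has self-weight at most $1/j$, and the same holds for a negative coordinate that is the $j$-th smallest. Thus $L\mathbb Ep_1=\mathbb E\operatorname{tr}P\le2(1+\ln L)$.

By monotonicity, it suffices to bound $\mathbb E\|p\|^2$ from below at $\beta=0.9$. Put $\ell=\sqrt{2\ln L}$. If $|Z_k|\le\ell$, then $W_{1k}\le e^{Z_k^2/2}\le L$. So (12) gives, for large $L$,
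$$L\mathbb E\|p\|^2\ge\tfrac1{18}\mathbb E\big[W_{12}^2;\,|Z_1|\le\tfrac\ell2,\,|Z_2|\le\ell\big]\ge\tfrac1{36}\mathbb E\big[e^{0.81Z_1^2};\,|Z_1|\le\tfrac\ell2\big]\ge L^{0.1}.$$
The middle step uses that tilting by $W_{12}^2$ shifts $Z_2$ by $1.8Z_1$, which is at most $0.9\ell$ in absolute value. Hence $b_L>0$ on $[\beta_1,\infty)$, and the global minimizer is unique.

At this minimizer, $B\to1$. Also $m\to\beta_*Z_1$ almost surely, with bounded fourth moments since $m^2\le m_2$. Thus $\kappa_L\to1-(1-\beta_*)^2>0$. ∎

### A.4 Proof of Proposition 4

By Lemma 3 and Proposition 3, $\hat r\to r_L$ and $\kappa(\hat r)\to\kappa_L>0$ in probability. We use (5) with $\varepsilon=0$.

For the first assertion, take $\omega=u_1$. Since $\sigma_1-\hat\omega^\top\Sigma\hat\omega\ge(\sigma_1-\sigma_2)(1-\hat t)$, we obtain $s(\sigma_1-\sigma_2)(1-\hat t)=O_{\mathbb P}(1)$. By assumption $s(\sigma_1-\sigma_2)\to\infty$, so $\hat t\to1$.

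For the second, we may rescale so that $\Sigma=I_d+\theta vv^\top$. Then $\omega^\top\Sigma\omega=1+\theta\langle\omega,v\rangle^2$. Assumption (A) forces $\theta=o(d)$, so $s\theta\to\sqrt\alpha$. Maximize the right side of (5) over $\omega$ and apply Lemma 5:
$$\mathcal E_{r_L}(\hat t)+\kappa_L\sqrt\alpha\,\hat t\ \ge\ \max_{t\in[0,1]}\big\{\mathcal E_{r_L}(t)+\kappa_L\sqrt\alpha\,t\big\}-o_{\mathbb P}(1).$$
The function being maximized is continuous and strictly concave. Its maximizer is therefore unique and continuous in $\alpha$, and $\hat t$ converges to it. The maximizer is zero exactly when the right derivative at zero, $\kappa_L\sqrt\alpha-\Lambda_{r_L}$, is nonpositive. It is less than one because $\mathcal E_{r_L}(1)=0$ and $\mathcal E_{r_L}(t)\ge\sqrt{\xi_{r_L}(1)(1-t)}$. ∎

### A.5 Proof of Proposition 5

Let $\beta=r_L^2\to\beta_*$, $P=P(r_LZ)$ and $g(Z)=h(r_LZ)$. Note that $\gamma(\gamma+1)=2/\beta_*^2$. Since $0.6<\beta_*<1/\sqrt2$, we have $3/2<\gamma<2$. By Proposition 3 and Lemma 4, it suffices to prove
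$$\mathbb E\|\nabla g\|^2\le L^{-\gamma+o(1)}\qquad\text{and}\qquad\operatorname{Var}g\ge L^{-\gamma+o(1)}.$$

**Upper bound.** Let $P_j$ be row $j$ of $P$ and $\rho_j=\max_kP_{jk}$. We have $g=L^{-1}\sum_j(1-2P_{jj}+\|P_j\|^2)$. The derivative of the $j$-th summand with respect to the $k$-th logit of row $j$ is
$$2P_{jk}(P_{jk}-\|P_j\|^2)-2P_{jj}(\delta_{jk}-P_{jk}).$$
Its absolute value is at most $4\rho_j(P_{jk}+\delta_{jk})$. Hence
$$|\partial_lg|\le\frac{C\|Z\|_\infty}{L}\Big(\rho_l+\sum_j\rho_jP_{jl}\Big).$$
We square, sum over $l$ and take expectations. The event $\|Z\|_\infty^2>20\ln L$ contributes $O(L^{-2})$. Section A.3 gives $\mathbb E\rho_1^2\le\mathbb E\|P_1\|^2=O(1/L)$. With $T=\langle P_1,P_2\rangle$, we obtain
$$\mathbb E\|\nabla g\|^2\le C\ln L\,\big(L^{-2}+\mathbb E[\rho_1\rho_2T]\big).$$
If $Z_1$ and $Z_2$ have the same sign, the two rows peak at the same key, so $\rho_1\rho_2\le T$. Otherwise the rows are oppositely ordered, and Chebyshev's sum inequality gives $T\le1/L$. Therefore $\mathbb E[\rho_1\rho_2T]\le\mathbb ET^2+CL^{-2}$.

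Write $T=\sum_kx_k$ with $x_k=P_{1k}P_{2k}$. Since $x_1\le P_{21}$ and $x_2\le P_{12}$,
$$\mathbb ET^2\le CL^{-2}+2L\,\mathbb Ex_3^2+2L^2\,\mathbb Ex_3x_4.$$
Lemma 6 gives $x_k\le L^{-2}U_1U_2W_{1k}W_{2k}$. For $a\ge1$,
$$\mathbb E\big[(W_{13}W_{23})^a\mid Z_1,Z_2\big]=e^{a^2(y_1+y_2)^2/2-a(y_1^2+y_2^2)/2}\le e^{(2a^2-a)\beta^2(Z_1^2+Z_2^2)/2}. \tag{6}$$
As $2\beta_*^2<1$, the right side has a bounded second moment for some $a>1$ and all large $L$. The factors with $k=3$ and $k=4$ are conditionally independent, so Hölder's inequality gives $\mathbb Ex_3x_4\le CL^{-4}$.

For fixed $1\le a<(1+\gamma)/2$, we have $(2a^2-a)\beta_*^2<1$. Applying (6) with a slightly larger exponent, and Hölder's inequality again, gives $\mathbb Ex_3^2\le\mathbb Ex_3^a\le C_aL^{-2a}$. Letting $a$ increase to $(1+\gamma)/2$ proves the upper bound.

**Lower bound.** Independence and exchangeability of the coordinates give $\operatorname{Var}g\ge L\operatorname{Var}\mathbb E[g\mid Z_2]$. Deleting key 2 increases $P_{11}$, so Lemma 6 with $L-1$ tokens gives $\mathbb E[P_{11}\mid Z_2]\le C/L$. We drop the nonnegative contribution of row 2 to $g$ and use $\mathbb Eg\le1$:
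$$\mathbb E[g\mid Z_2]-\mathbb Eg\ge\tfrac12\mathbb E[P_{12}^2\mid Z_2]-C/L. \tag{7}$$

Put $\ell=\sqrt{2\ln L}$, $y_0=(2\gamma+1)^{-1/2}$ and $z_0=(1+y_0^2)/(2y_0)$. Then $y_0<1/2<\beta_*$ and $z_0>1$. Suppose that $Z_2\ge z_0\ell$ and $\beta Z_1\in[y_0\ell,y_0\ell+1]$. For large $L$,
$$W_{12}\ge e^{\ell^2(y_0z_0-y_0^2/2)}=L,\qquad W_{11}\le e^{Z_1^2/2}\le L.$$
So (12) gives $\mathbb E[P_{12}^2\mid Z_1,Z_2]\ge1/9$.

The condition on $Z_1$ has probability $L^{-y_0^2/\beta_*^2+o(1)}$, which dominates the term $C/L$ in (7). The condition on $Z_2$ has probability $L^{-z_0^2+o(1)}$. Consequently
$$\operatorname{Var}g\ge L^{1-z_0^2-2y_0^2/\beta_*^2+o(1)}.$$
With $k=2\gamma+1$, one has $z_0^2=(k+2+1/k)/4$ and $2y_0^2/\beta_*^2=(k-1/k)/4$. Their sum is $\gamma+1$, as required. ∎

### A.6 Proof of Proposition 6

A Wishart prompt can be written $\Gamma YV^{1/2}$, with independent standard Gaussian matrices $\Gamma\in\mathbb R^{L\times n}$ and $Y\in\mathbb R^{n\times d}$. Conditioning on $\Gamma$ shows that it has the law of $S^{1/2}G\Sigma^{1/2}$, where $S=\Gamma\Gamma^\top/n$ is independent of $G$. Thus (2) holds with $Q$ replaced by
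$$Q_S(z)=S^{1/2}Q(S^{1/2}z)S^{1/2}.$$
We have $\mathbb E\|S-I\|^2\le C/n$ and $\mathbb P(\|S-I\|>1)\le Ce^{-cn}$, with $n\ge d\ge d_{\rm eff}$. On $\{\|S-I\|\le1\}$, the function $Q_S$ satisfies (9), and
$$\|Q_S(z)-Q(z)\|+\|DQ_S(z)-DQ(z)\|\le C\|S-I\|(1+\|z\|)^3.$$
We check the three ingredients that depend on the law of the prompts.

*Identity (3).* It holds with functions $B_n,\kappa_n$ obtained by replacing $Q$ with $\mathbb E_SQ_S$. These converge locally uniformly to $B,\kappa$.

*Lemma 2.* It holds with the same process $H$. In its proof, take
$$f_w=\big(\langle Q_S(Gw),I+\Delta\rangle-h(Gw)\big)\,\mathbf 1\{\|\Delta\|\le1,\ \|S-I\|\le1\}.$$
By the bounds above, $f_w$ and its directional derivatives satisfy the hypotheses of Lemma 1, and their $L^2$ norms tend to zero uniformly. The discarded event still has probability at most $Ce^{-cd_{\rm eff}}$.

*Lemma 3.* Convergence on balls follows from the previous two points. Uniformly on $\mathbb R^d$,
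$$\Big|\frac{\widehat{\mathcal R}(w)}\tau-\frac1N\sum_ih(S_i^{1/2}G_iw)\Big|\le\frac2N\sum_i\big\|S_i^{1/2}(I+\Delta_i)S_i^{1/2}-I\big\|=o_{\mathbb P}(1).$$
Large norms are excluded by applying Lemma 1 to $\underline h(S^{1/2}G\omega)\mathbf 1\{\|S-I\|\le1\}$, whose mean tends to $\mathbb E\underline h(Z)$.

Beyond these ingredients, Sections A.1, A.2 and A.4 use only comparisons at equal norm and tangential derivatives. The term $\tau B_n$ cancels in both, so those proofs apply with $\kappa_n$ in place of $\kappa$. ∎

## B Technical results

### B.1 Uniform expansion of the empirical risk

For a function $f$ of one prompt, put $\nu_N(f)=(Nd)^{-1/2}\sum_i(f(X_i)-\mathbb Ef)$. We write $\|\cdot\|_{\psi_1}$ for the subexponential norm.

**Lemma 1.** *Assume (A) and fix $K$. Let $(f_x)$ be indexed by a subset of the ball of radius $K$ in $\mathbb R^{2d}$. Suppose that, for all $x,x'$,*
$$\|f_x\|_{\psi_1}\le K,\qquad\|f_x-f_{x'}\|_{L^2}\le K\|x-x'\|,\qquad|f_x-f_{x'}|\le M\|x-x'\|,$$
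*where $M$ is a random variable with $\mathbb EM\le KN^2$. There is $C=C(K)$ such that, for each fixed $\delta\in(0,1)$, w.h.p.*
$$\sup_x|\nu_N(f_x)|\le C,\qquad\sup_{\|x-x'\|\le\delta}|\nu_N(f_x-f_{x'})|\le C\delta^{1/3}.$$
*If also $\sup_x\|f_x\|_{L^2}\to0$, then $\sup_x|\nu_N(f_x)|\to0$ in probability.*

*Proof.* If $\|f\|_{\psi_1}\le2K$ and $\|f\|_{L^2}\le\epsilon$, the Cauchy–Schwarz inequality gives $\mathbb E|f|^p\le\epsilon\|f\|_{L^{2p-2}}^{p-1}\le\epsilon C^pp!$ for integers $p\ge2$. Consider at most $e^{md}$ such functions, with $m\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-md}$,
$$\max|\nu_N(f)|\le C\big(\sqrt{\epsilon m}+m\sqrt{d/N}\big). \tag{8}$$

Take $2^{-k}$-nets of the index set, of size at most $e^{Ckd}$, for $k$ from $k_0=\lceil\log_2(1/\delta)\rceil$ to $k_1=\lceil3\log_2N\rceil$. Apply (8) to the links between consecutive nets. W.h.p., every chain from level $k_1$ to level $k_0$ contributes at most
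$$C\sum_{k\ge k_0}\sqrt{k2^{-k}}+C(\ln N)^2\sqrt{d/N}\le C\delta^{1/3}+o(1),$$
by (A). The supremum of the errors below level $k_1$ has expectation at most $2\sqrt N\,2^{-k_1}\mathbb EM\to0$.

Applying (8) to pairs in the coarsest net at distance at most $3\delta$ gives the second bound. Applying it to single points of that net gives, w.h.p.,
$$\sup_x|\nu_N(f_x)|\le C\big(k_0\sup_x\|f_x\|_{L^2}\big)^{1/2}+C\delta^{1/3}.$$
Take $\delta=1/2$ for the first bound, and $\delta$ arbitrarily small for the last assertion. ∎

**Lemma 2.** *Assume (A) and fix $K$. The following hold uniformly over $\|w\|,\|w'\|\le K$.*

*(a) The function $s(\widehat{\mathcal R}-\mathcal R)+H$ and its gradient tend to zero in probability.*

*(b) There is $C=C(K,L)$ such that, for each fixed $\delta\in(0,1)$, w.h.p. $|H|+\|\nabla H\|\le C$ and*
$$|H(w)-H(w')|+\|\nabla H(w)-\nabla H(w')\|\le C\delta^{1/3}\quad\text{whenever }\|w-w'\|\le\delta.$$

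*Proof.* The softmax has bounded derivatives and the logits are quadratic in $z$, so
$$\|D^kQ(z)\|\le C(1+\|z\|)^k,\qquad k=0,1,2. \tag{9}$$
Let $A$ be an $L\times L$ matrix depending on the prompt, with $\|A\|\le1$. Consider the families
$$\langle Q(Gw),A\rangle\quad\text{and}\quad\langle DQ(Gw)[Ga],A\rangle,\qquad\|w\|\le K,\ \|a\|\le1.$$
They are bounded by $C$ and $C(1+\|Gw\|)\|Ga\|$, respectively. Since $Gx\sim\mathcal N(0,\|x\|^2I_L)$, they have bounded $\psi_1$ norms. By (9), they are Lipschitz in $L^2$, and pointwise Lipschitz with $M=C(1+\|G\|)^3$. So Lemma 1 applies, and the choice $A=I_L$ proves (b).

Let $\Delta=G\Sigma G^\top/\tau-I_L$. In an eigenbasis of $\Sigma$, its entries are $\sum_k(\sigma_k/\tau)(G_{jk}G_{lk}-\delta_{jl})$. The weights satisfy $\sum_k(\sigma_k/\tau)^2\le\max_k\sigma_k/\tau=1/d_{\rm eff}$. A variance computation and Bernstein's inequality give
$$\mathbb E\|\Delta\|^2\le C/d_{\rm eff},\qquad\mathbb P(\|\Delta\|>1)\le Ce^{-cd_{\rm eff}}. \tag{10}$$
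Put $f_w=\langle Q(Gw),\Delta\rangle\mathbf 1\{\|\Delta\|\le1\}$. By (A), w.h.p. $\|\Delta_i\|\le1$ for all $i$. On this event, (2) gives
$$s(\widehat{\mathcal R}-\mathcal R)(w)+H(w)=\nu_N(f_w)-\sqrt{N/d}\;\mathbb E\big[\langle Q(Gw),\Delta\rangle;\ \|\Delta\|>1\big].$$
By Hölder's inequality, the last term and its gradient are $O(\sqrt Ne^{-cd_{\rm eff}})=o(1)$. The $L^2$ norms of $f_w$ and of its derivatives in unit directions are $O(d_{\rm eff}^{-1/4})$. The last assertion of Lemma 1 proves (a). ∎

### B.2 Localization of the norm

**Lemma 3.** *One has $\inf B<B(0)\le\lim_{r\to\infty}B(r)$, so $\mathcal M=\operatorname{argmin}B$ is a nonempty compact subset of $(0,\infty)$. Under (A):*

*(a) For each $\eta>0$ there are $0<r_0<r_1$, depending only on $L$ and $\eta$, such that w.h.p. $\widehat{\mathcal R}(w)>\tau(B(0)-\eta)$ whenever $\|w\|\notin[r_0,r_1]$.*

*(b) W.h.p. $\widehat{\mathcal R}$ attains its infimum. If $\widehat{\mathcal R}(\hat w)\le\inf\widehat{\mathcal R}+o_{\mathbb P}(\tau)$, then $\operatorname{dist}(\|\hat w\|,\mathcal M)\to0$ in probability.*

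*Proof.* Differentiating in $r^2$ at zero gives
$$B(r)=\frac{L-1}L-\frac{2(L-1)}{L^2}r^2+o(r^2).$$
Let $\operatorname{gap}(z)$ be the minimum of all $|z_j|$ and all $|z_j-z_k|$ with $j\ne k$. Suppose it is positive. As $r\to\infty$, row $j$ of $P(rz)$ concentrates on the largest coordinate if $z_j>0$, and on the smallest otherwise. Thus $h(rz)\to h_\infty(z)$, which equals $2(L-2)/L$ if both signs occur in $z$, and $2(L-1)/L$ otherwise. The convergence is uniform on $\{\operatorname{gap}\ge a\}$ for every $a>0$. Moreover,
$$\lim_{r\to\infty}B(r)=\mathbb Eh_\infty(Z)=\frac{2(L-2+2^{1-L})}L\ge\frac{L-1}L=B(0).$$
This proves the first assertion.

By (3) and Lemma 2, $\widehat{\mathcal R}(w)/\tau-B(\|w\|)\to0$ in probability, uniformly on each ball of fixed radius. This handles small norms in (a). For large norms, put
$$\underline h(z)=h_\infty(z)\min\{1,(\operatorname{gap}(z)/a-1)_+\}.$$
This function is bounded and Lipschitz, because $h_\infty$ is locally constant where the gap is positive. Choose $a$ so that $\mathbb E\underline h(Z)\ge B(0)-\eta/3$. Then choose $r_1$ so that $h(rz)\ge\underline h(z)-\eta/3$ for all $z$ and all $r\ge r_1$.

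Since $Q\succeq0$ and $\operatorname{tr}Q\le2$, uniformly in $r\ge r_1$ and $\omega$,
$$\frac{\widehat{\mathcal R}(r\omega)}\tau\ge\frac1N\sum_i\underline h(G_i\omega)-\frac\eta3-\frac2N\sum_i\|\Delta_i\|\ge B(0)-\frac{2\eta}3-o_{\mathbb P}(1).$$
The last step uses Lemma 1 and (10), and proves (a). Taking $\eta<B(0)-\min B$ and using the uniform convergence on balls proves (b). ∎

### B.3 Maximum of the noise at a given overlap

**Lemma 4.** *For $r>0$, one has $\xi_r(q)=\sum_{p\ge2,\ p\text{ even}}a_pq^p$ with $a_p\ge0$. The quantities*
$$\xi_r(1)=\operatorname{Var}h(rZ),\qquad\xi_r'(1)=r^2\,\mathbb E\|\nabla h(rZ)\|^2$$
*are positive, finite and continuous in $r$. The function $\mathcal E_r$ is continuous and strictly concave, and*
$$\xi_r(1)(1-t)\le\mathcal E_r(t)^2\le\xi_r'(1)(1-t),\qquad\frac{\xi_r(1)}{2\sqrt{\xi_r'(1)}}\le\Lambda_r\le\frac{\sqrt{\xi_r'(1)}}2.$$

*Proof.* The series and the two identities follow from the Hermite expansion of the even function $h(r\,\cdot)$. Finiteness and continuity follow from (9). Positivity holds because $h$ is not constant, as $B$ is not.

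Every $\psi\in\mathcal K$ satisfies $1-q\le\psi(q)\le1$. Since $\xi_r(0)=\xi_r'(0)=0$,
$$\xi_r(1)\le\int_0^1\xi_r''\psi\le\xi_r'(1). \tag{11}$$
So $\mathcal E_r^2$ is an infimum of nonnegative affine functions with slopes in $[-\xi_r'(1),-\xi_r(1)]$. The choice $\psi=1$ shows that it vanishes at $t=1$. It is therefore Lipschitz, concave and strictly decreasing, and satisfies the stated bounds. Its square root is strictly concave.

Finally, $2\mathcal E_r(0)\Lambda_r=-(\mathcal E_r^2)'(0+)$. This is at least $\xi_r(1)$, and by concavity it is at most $\mathcal E_r(0)^2$. Combining with $\mathcal E_r(0)^2\le\xi_r'(1)$ gives both bounds on $\Lambda_r$. ∎

We use the following published result.

**Ground-state formula** (Chen and Sen, 2017, Theorem 1). *Let $\zeta$ be a polynomial of degree at least two, with nonnegative coefficients and $\zeta(0)=0$. The expected maximum of the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\zeta(\langle x,x'\rangle)/d$ converges, as $d\to\infty$, to*
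$$\frac12\inf_\phi\left\{\zeta'(0)\phi(0)+\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)\right\}.$$
*The infimum is over continuous, positive, nonincreasing, concave functions on $[0,1]$.*

Chen and Sen parametrize $\phi$ by $\phi(0)$ and $-\phi'$, and use a deterministic external field. The linear term of $\zeta$ is an independent Gaussian field whose norm tends to $\sqrt{\zeta'(0)}$ in $L^1$. The two statements are therefore equivalent, by rotation invariance.

**Lemma 5.** *Under (A),*
$$M(r,t):=\max\{H(r\omega):\ \|\omega\|=1,\ \langle\omega,u_1\rangle^2=t\}\longrightarrow\mathcal E_r(t)$$
*in probability, uniformly on compact subsets of $(0,\infty)\times[0,1]$. The limit is jointly continuous.*

*Proof.* On such a compact set, the sets of points $r\omega$ indexed by $(r,t)$ and $(r',t')$ are within Hausdorff distance $|r-r'|+C|t-t'|^{1/2}$. By Lemma 2(b), pointwise convergence therefore implies both uniform convergence and continuity of the limit. Fix $r$ and $t$, and write $\xi=\xi_r$. Since $H$ is even, it suffices to consider the slice $\langle\omega,u_1\rangle=\sqrt t$.

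**Gaussian comparison.** Let $\mathcal H$ be the centered Gaussian process with the same covariance as $H(r\,\cdot)$, namely $\xi(\langle\omega,\omega'\rangle)/d$. Its increments satisfy
$$\mathbb E(\mathcal H(\omega)-\mathcal H(\omega'))^2\le\xi'(1)\|\omega-\omega'\|^2/d.$$
Take a $\delta$-net $\mathcal D$ of the slice, of size at most $(3/\delta)^d$. Restricting to $\mathcal D$ changes the maximum of $H(r\,\cdot)$ by at most $C\delta^{1/3}$ w.h.p., by Lemma 2(b). It changes the expected maximum of $\mathcal H$ by at most $C\delta^{1/3}$, by Dudley's bound.

Replacing one prompt changes the maximum of $H(r\,\cdot)$ on $\mathcal D$ by at most $2/\sqrt{Nd}$. By the Efron–Stein inequality, this maximum has variance $O(1/d)$. It thus remains to compare expectations on $\mathcal D$.

For $b>0$ and $x\in\mathbb R^{\mathcal D}$, set $F(x)=(bd)^{-1}\ln\sum_\omega e^{bdx_\omega}$. Then $0\le F(x)-\max x\le\ln(3/\delta)/b$. Write $H(r\,\cdot)$ and $\mathcal H$ as sums of $N$ i.i.d. centered vectors with matching covariances, Gaussian in the second case. We exchange the summands one at a time.

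At each exchange, let $x$ be the sum of the other summands, and let $y$ be either of the two being exchanged. They are independent. The Taylor terms of order at most two in $y$ have the same expectation for both choices. Let $\langle\cdot\rangle_x$ denote the average with weights proportional to $e^{bdx_\omega}$. The third derivative of $a\mapsto F(x+ay)$ is $(bd)^2$ times a third central moment, so for $a\in[0,1]$,
$$\Big|\frac{\partial^3}{\partial a^3}F(x+ay)\Big|\le8(bd)^2\langle|y|^3\rangle_{x+ay}\le8(bd)^2\big\langle|y|^3e^{bd|y|}\big\rangle_x\big\langle e^{bd|y|}\big\rangle_x.$$
The last step uses Jensen's inequality on the normalizing factor.

Each coordinate of $\sqrt{Nd}\,y$ is bounded by 2, or is Gaussian with variance at most 4. Also $bd/\sqrt{Nd}\to0$. Conditioning on $x$ and applying Cauchy–Schwarz to each pair of coordinates, the right side has expectation at most $C(bd)^2(Nd)^{-3/2}$. Summing over the $N$ exchanges gives
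$$|\mathbb EF(H(r\,\cdot))-\mathbb EF(\mathcal H)|\le Cb^2\sqrt{d/N}\to0.$$
Let $d\to\infty$, then $b\to\infty$, then $\delta\to0$. This shows that $M(r,t)$ differs by $o_{\mathbb P}(1)$ from the expected maximum of $\mathcal H$ on the slice.

**Evaluation for polynomial $\xi$.** If $t=1$, the slice is a point and the expectation is $0=\mathcal E_r(1)$. Let $t<1$. Up to a centered random constant, $\mathcal H$ on the slice is a spherical process with mixture
$$\zeta(q)=\xi(t+(1-t)q)-\xi(t).$$
In the ground-state formula, substitute $\psi(t+(1-t)q)=(1-t)\phi(q)$. The limit becomes $\frac12\inf J_t(\psi)$, where
$$J_t(\psi)=\xi'(t)\psi(t)+\int_t^1\Big(\xi''\psi+\frac1\psi\Big)$$
and $\psi$ is continuous, positive, nonincreasing and concave on $[t,1]$.

If $\psi$ has these properties on all of $[0,1]$, monotonicity and $\xi'(0)=0$ give
$$J_t(\psi)\le\int_0^1\xi''\psi+\int_0^1\frac1\psi-\frac t{\psi(0)}.$$
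Equality holds when $\psi$ is constant on $[0,t]$, and every admissible function on $[t,1]$ has such an extension. The two sides therefore have the same infimum. Writing $\psi=a\psi_0$ with $\psi_0\in\mathcal K$ and minimizing over $a>0$ gives (4).

**General $\xi$.** Truncate the series of $\xi$ at degree $k$, and put $\epsilon_k=\sum_{p>k}pa_p\to0$. The discarded part of $\mathcal H$ is a Gaussian process whose expected supremum norm is at most $C\sqrt{\epsilon_k}$, uniformly in $d$, by Dudley's bound. In (4), truncation changes $\int\xi''\psi$ by at most $\epsilon_k$. By (11), this is a relative change of at most $\epsilon_k/\xi(1)$, uniformly in $\psi$. Letting $k\to\infty$ completes the proof. ∎

### B.4 Bounds on Gaussian attention weights

Let $P=P(\sqrt\beta Z)$, $y_j=\beta Z_j$ and $W_{jk}=e^{y_jZ_k-y_j^2/2}$, so that $P_{jk}=W_{jk}/\sum_lW_{jl}$.

**Lemma 6.** *For $\beta\in[0,1]$, there are random variables $U_j$, with every moment bounded uniformly in $L$ and $\beta$, such that $LP_{jk}\le U_jW_{jk}$ for all $j,k$. For $a\ge1$,*
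$$\mathbb EW_{11}^a=\big(1-a(2\beta-\beta^2)\big)^{-1/2},\qquad\mathbb EW_{12}^a=\big(1-a(a-1)\beta^2\big)^{-1/2},$$
*whenever the expressions in parentheses are positive. For every $\beta\ge0$,*
$$\mathbb E[P_{12}^2\mid Z_1,Z_2]\ge\frac{W_{12}^2}{(W_{11}+W_{12}+L)^2}. \tag{12}$$

*Proof.* Let $n_j=\#\{l\ne j:y_jZ_l\ge y_j^2\}$. Since $\beta\le1$, the index $l=j$ also satisfies this inequality. Thus $\sum_lW_{jl}\ge(1+n_j)e^{y_j^2/2}$, and we may take
$$U_j=\frac{Le^{-y_j^2/2}}{1+n_j}.$$
Given $Z_j$, the count $n_j$ is binomial with $L-1$ trials and success probability $\pi_j\ge ce^{-y_j^2/2}/(1+|y_j|)$. For an integer $a\ge1$,
$$\mathbb E[(1+n_j)^{-a}\mid Z_j]\le\mathbb E\Big[\frac{a!}{(n_j+1)\cdots(n_j+a)}\,\Big|\,Z_j\Big]\le\frac{a!}{(L\pi_j)^a}.$$
Hence $\mathbb EU_j^a\le C_a\mathbb E(1+|Z_j|)^a$.

The two moment formulas are Gaussian integrals. Finally, (12) follows from Jensen's inequality for $x\mapsto x^{-2}$, because $\mathbb E[W_{1k}\mid Z_1,Z_2]=1$ for $k\ge3$. ∎
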